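\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{braket}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\GIP}{\mathit{GIP}}
\newcommand{\SUM}{\mathit{SUM}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The entanglement advantage for the promised generalized inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ players holds a vector in $\bbF_n^m$, and the vectors are promised to lie on a parametrized line. One player must compute their generalized inner product with zero error, after receiving one classical message from each of the others. The cost is the sum of the logarithms of the message alphabet sizes. For prime $n$, Meng and Ramamoorthy gave an entanglement-assisted protocol of cost $(n-1)\log n$ and a classical protocol of cost $(n-1)^2\log n^2$, and they separated the two models numerically for $n=3$. We treat every prime power $n=p^k\ge3$. For $m$ sufficiently large in terms of $n$, we prove that the entanglement-assisted complexity is exactly $(n-1)\log n$, and that the classical complexity exceeds it by between $(n/p)\log(3/2)$ and $16(n/p)\log p$ bits. The saving is thus $\Theta(n)$ bits in fixed characteristic. For prime $n$ it is at least one bit and at most $(\log n)^{o(1)}$ bits, and for $n=3$ the classical complexity is exactly $2\log5$.
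\end{abstract}

\section{Introduction}
\label{sec:intro}
We study a function computation problem with $n$ players. One of them, Alice, must output the value of a function of all the inputs, and every other player sends her a single classical message. No error is allowed. We ask how many bits are saved when the players share entanglement in advance. The function is the generalized inner product (GIP) under the promise introduced by Meng and Ramamoorthy \cite{MR23}.

{\bf Background:} Communication complexity originates with Yao \cite{Yao79}. Cleve and Buhrman \cite{CB97} showed that entanglement can lower it, by one bit, for a three-player binary GIP with a promise. Their problem can be reduced to computing a sum modulo four \cite{BCD01}. For a different sum problem, Buhrman, van Dam, H\o yer and Tapp \cite{BDHT99} obtained a separation by a factor logarithmic in the number of players. Exponential separations are known for other multi-party tasks, e.g., \cite{CBW26}. Our subject is the true size of the separation for GIP.

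{\bf Related Work:} The closest work is \cite{MR23}. For prime $n\ge3$ it gives a quantum protocol of cost $(n-1)\log n$ and a classical protocol of cost $(n-1)^2\log n^2$. For $n=3$, an integer program shows that the classical cost is at least $\log10>2\log3$. An analytical separation is left there as an open problem. We know of no earlier separation for this function when $n>3$, and of no proof that the quantum protocol is optimal.

Several of our tools come from elsewhere. Accumulating local phases on a GHZ state is the method of \cite{BDHT99}; see also \cite[Lemma 3.2]{BBBLL18}. Our classical protocols use Reed--Solomon repair \cite{GW17,DM17} and the constructions of Behrend and Rankin \cite{Beh46,Ran61}. Progression-free colorings entered communication complexity in \cite{CFL83}. Refutations and subgroups of product groups are used to analyze XOR games in \cite{BHKN18,BH20}, and the Magnus expansion is used for that purpose in \cite{TZBWC26}. Our quantum lower bound relies on the gluing argument of Braverman and Minzer \cite{BM26}, in the entangled form due to Zhao, Wang and Huang \cite{ZWH26}.

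{\bf Main Contributions:} Let $C(n,m)$ and $Q(n,m)$ be the classical and entanglement-assisted complexities for vectors of length $m$ (see Section \ref{sec:problem}). Logarithms are to base 2.

\begin{theorem}
\label{thm:main}
Let $n=p^k\ge3$ with $p$ prime, and put $d=n/p$. There is an $m_0(n)$ such that the following hold for all $m\ge m_0(n)$.
\begin{enumerate}
\item $Q(n,m)=(n-1)\log n$.
\item The saving $\Delta=C(n,m)-Q(n,m)$ satisfies
\[
\min\{d,\ (d+1)\log\tfrac32\}\le\Delta\le16\,d\log p .
\]
\item If $n$ is prime and $J=\lceil\sqrt{\log\log n}\,\rceil$, then
\[
1\le\Delta\le\min\{\log n,\ 2^{3J+2}\}.
\]
\item If $n=3$, then $C(3,m)=2\log5$.
\end{enumerate}
The upper bounds on $C$ and $Q$ hold for every $m$.
\end{theorem}

The theorem has three consequences for large $m$.
\begin{itemize}
\item Entanglement helps for every prime power $n\ge3$. It saves $\Theta(n)$ bits when $p$ is fixed.
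\item For prime $n$, both complexities are $(n-1)\log n+o(\log n)$. The factor $2(n-1)$ between the two protocols of \cite{MR23} is therefore not inherent in the problem.
\item The quantum protocol of \cite{MR23} is optimal, whatever finite-dimensional state is shared.
\end{itemize}
We give no explicit bound on $m_0(n)$, and we do not determine whether $\Delta$ stays bounded along the primes. Table \ref{tab:results} compares the classical bounds.

\begin{table}[t]
\caption{Bounds on $C(n,m)-(n-1)\log n$ for large $m$.}
\label{tab:results}
\centering
\begin{tabular}{llcc}
\toprule
 & Players & Lower & Upper\\
\midrule
\cite{MR23} & $n=3$ & $\log(10/9)$ & $6\log 3$\\
\cite{MR23} & $n$ prime & -- & $O(n^2\log n)$\\
\midrule
Here & $n=3$ & $\log(25/9)$ & $\log(25/9)$\\
Here & $n$ prime & $1$ & $(\log n)^{o(1)}$\\
Here & $n=p^k$ & $(n/p)\log(3/2)$ & $16(n/p)\log p$\\
\bottomrule
\end{tabular}
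\end{table}

Section \ref{sec:problem} sets up the problem. Sections \ref{sec:qprot} and \ref{sec:cprot} give the quantum and classical protocols. Sections \ref{sec:clb} and \ref{sec:qlb} prove the classical and quantum lower bounds. The longer proofs are in the appendices.

\section{Problem formulation}
\label{sec:problem}
\subsection{The Two Communication Scenarios}
Throughout, $n=p^k\ge3$ and $d=n/p$. Players are indexed by $t\in\bbF_n$, and Alice is player $0$. Each \emph{remote} player $t\ne0$ sends Alice a label from a fixed set of size $l_t$. As in \cite{MR23}, the cost is $\sum_{t\ne0}\log l_t$, without rounding.

In a classical protocol, each label is a function of the sender's input. Randomness does not help, because it can be fixed in a zero-error protocol. In a quantum protocol, the players share an arbitrary finite-dimensional state. Each remote player obtains her label by a measurement that depends on her input. Alice's measurement may depend on her input and on all the labels. The least costs of zero-error protocols are $C(n,m)$ and $Q(n,m)$.

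\subsection{The Function and the Promise}
Player $t$ receives $\vec x^{\,t}\in\bbF_n^m$. The promise is that $\vec x^{\,t}=\vec a+t\vec b$ for some $\vec a,\vec b\in\bbF_n^m$. Alice must output
\[
\GIP=\sum_{i=1}^m\prod_{t\in\bbF_n}x^t_i=\sum_{i=1}^m f(a_i,b_i),
\]
where $f(a,b)=a-ab^{n-1}$. Indeed, $\prod_t(a+tb)$ is $a$ if $b=0$ and is $0$ otherwise. For prime $n$ this is the problem of \cite{MR23}, with the players renumbered.

\subsection{An Associated Sum Problem}
Let $R$ be the Galois ring of characteristic $pn$ with residue field $R/pR=\bbF_n$. For prime $n$, $R=\bbZ_{n^2}$. We use the following standard facts \cite[Ch.~II]{Serre}. The ring $R$ is free of rank $k$ over $\bbZ_{pn}$. The Teichm\"uller lift $[u]\in R$ of $u\in\bbF_n$ is the $n$-th power of any lift of $u$. It is multiplicative, it reduces to $u$, and the elements $[u]$ generate $R$ additively. The map $u\mapsto n[u]$ is an additive isomorphism $\bbF_n\to nR$. Finally,
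\begin{equation}
\label{eq:orth}
\sum_{u\ne0}[u]^e=\begin{cases}n-1,&(n-1)\mid e,\\0,&\text{otherwise.}\end{cases}
\end{equation}
In particular $\sum_u[u]=0$, as $n\ge3$. Considering $b=0$ and $b\neq0$ separately gives
\begin{equation}
\label{eq:teich}
\sum_{t\in\bbF_n}[a+tb]=n[f(a,b)].
\end{equation}

\begin{definition}
Let $P\subseteq R^n$ be the additive group generated by the tuples $([a+tb])_{t\in\bbF_n}$. In the problem $\SUM$, player $t$ receives $y_t\in R$, with the promise that $y\in P$. Alice must output the element $g(y)\in\bbF_n$ for which $\sum_ty_t=n[g(y)]$.
\end{definition}

By \eqref{eq:teich}, the inputs $y_t=\sum_i[x^t_i]$ satisfy $g(y)=\GIP$. Hence a protocol for $\SUM$ computes $\GIP$ for every $m$.

The group $P$ is an $R$-module, since multiplication by $[\lambda]$, $\lambda\ne0$, permutes its generators. Moreover,
\begin{equation}
\label{eq:nR}
nR^n\subseteq P.
\end{equation}
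To see this, add the $n$ generators with $a+sb=u$, for fixed $s$ and $u$. The result is $n[u]$ in position $s$ and zero elsewhere.

\section{Quantum protocol}
\label{sec:qprot}
We first extend the bound of \cite[Theorem 1]{MR23} to prime powers. The entanglement used does not depend on $m$.

\begin{theorem}
\label{thm:qprot}
For every $m$, $Q(n,m)\le(n-1)\log n$. It suffices to share $k$ GHZ states of local dimension $p$.
\end{theorem}

\begin{proof}
We solve $\SUM$. Fix a basis of $R$ over $\bbZ_{pn}$. It reduces to a basis of $\bbF_n$ over $\bbF_p$. Let $y_{t,j}$ and $g_j$ be integers representing the coordinates of $y_t$ and $g(y)$. Then $\sum_ty_{t,j}\equiv ng_j\pmod{pn}$. Put $\omega=e^{2\pi\mathrm{i}/p}$.

For each $j$ the players share $p^{-1/2}\sum_{r=0}^{p-1}\ket{r\cdots r}$. Player $t$ applies $\ket r\mapsto e^{2\pi\mathrm{i}\,ry_{t,j}/(pn)}\ket r$, which leaves the joint state $p^{-1/2}\sum_r\omega^{rg_j}\ket{r\cdots r}$. She then applies the inverse Fourier transform and measures, obtaining $s_{t,j}\in\bbF_p$. The amplitude of $(s_{t,j})_t$ is proportional to $\sum_r\omega^{r(g_j-\sum_ts_{t,j})}$. Thus $\sum_ts_{t,j}=g_j$ in $\bbF_p$ with certainty. Each remote player sends her $k$ outcomes, using $n$ labels.
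\end{proof}

\section{Classical protocols}
\label{sec:cprot}
Our classical protocols also have each remote player send one field element. A comparatively small amount of further communication then gives Alice a correction term.

\begin{theorem}
\label{thm:cprot}
For every $m$,
\[
C(n,m)\le(n-1)\log n+16\,d\log p.
\]
If $n$ is prime, the last term can be replaced by $\min\{\log n,2^{3J+2}\}$, where $J=\lceil\sqrt{\log\log n}\,\rceil$.
\end{theorem}

We use the Witt addition polynomials $S_j\in\bbZ[x_1,\dots,x_m]$. The polynomial $S_j$ is homogeneous of degree $p^j$, and
\begin{equation}
\label{eq:witt}
\sum_{i=1}^mx_i^{n}=\sum_{j=0}^kp^jS_j(\vec x)^{p^{k-j}},\qquad S_0=\sum_ix_i
\end{equation}
\cite[Ch.~II, \S6]{Serre}. Put $G_j(X)=S_j(\vec a+X\vec b)\in\bbF_n[X]$. It has degree at most $p^j$, and player $t$ can compute $G_j(t)$. Let $U_j$ and $V_j$ be its coefficients of $X^{p^j}$ and $X^{p^j-1}$.

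\begin{lemma}
\label{lem:identity}
We have
\[
\GIP=\sum_ia_i+\sum_{t\in\bbF_n}G_k(t)-\sum_{j<k}U_j^{p^{k-j}-1}V_j.
\]
\end{lemma}

\begin{proof}
By homogeneity, $U_j=S_j(\vec b)$, and $V_j$ is the derivative of $S_j$ at $\vec b$ in the direction $\vec a$. Take this derivative of \eqref{eq:witt} over $\bbZ$, divide by $n$, and reduce modulo $p$. This gives
\[
\sum_ia_ib_i^{n-1}=V_k+\sum_{j<k}U_j^{p^{k-j}-1}V_j .
\]
For $0\le e\le n$, the sum $\sum_tt^e$ is $-1$ if $e=n-1$ and is $0$ otherwise. Hence $\sum_tG_k(t)=-V_k$.
\end{proof}

The next two lemmas let Alice find the last sum in Lemma \ref{lem:identity}. They are proved in Appendices \ref{app:repair} and \ref{app:color}.

\begin{lemma}
\label{lem:repair}
For $j<k$, Alice can learn $U_j$ and $V_j$ at total cost $(4p^j-3)(k-j)\log p$.
\end{lemma}

\begin{lemma}
\label{lem:color}
Let $n$ be prime. There is a coloring $\chi$ of $\bbF_n$ by strings of at most $2^{2J+2}$ bits such that, if $\chi(a+tb)$ is the same for all $t=0,\dots,2^J$, then $b=0$.
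\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cprot}]
Every remote player sends $G_k(t)$, and the players apply Lemma \ref{lem:repair} for each $j<k$. Alice knows $\vec a$, so she can evaluate the formula in Lemma \ref{lem:identity}. The extra cost is at most
\[
4d\log p\sum_{i\ge1}ip^{1-i}\le16\,d\log p .
\]
When $k=1$, Lemma \ref{lem:repair} gives extra cost exactly $\log n$.

For the other bound with $k=1$, note that $G_0(t)=V_0+tU_0$, so Alice knows $V_0$. To find $U_0^{n-1}V_0$ she only needs to know whether $U_0=0$. Players $1,\dots,2^J$ send $\chi(G_0(t))$, and she compares these with $\chi(G_0(0))$. There are enough players, since $2^J\le n-1$ for every odd prime $n$. The extra cost is at most $2^{3J+2}$.
\end{proof}

\section{Classical lower bound}
\label{sec:clb}
A protocol for $\GIP$ may use any features of the vectors, including the order of their entries. We first show that for large $m$ it can do no better than a protocol for $\SUM$. We then analyze $\SUM$.

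\subsection{Equivalence with the Sum Problem}
\begin{theorem}
\label{thm:equiv}
Fix alphabet sizes $(l_t)_{t\ne0}$. Classical protocols with these sizes compute $\GIP$ for every $m$ if and only if a classical protocol with these sizes solves $\SUM$.
\end{theorem}

Let $\calF$ be the free group on symbols $\langle u\rangle$, $u\in\bbF_n^*$, and put $\langle0\rangle=1$. Define the homomorphism $\phi:\calF\to(R,+)$ by $\phi\langle u\rangle=[u]$. Let $H\subseteq\calF^n$ be generated by the tuples
\[
h^{a,b}=(\langle a+tb\rangle)_{t\in\bbF_n}.
\]
Applied in each position, $\phi$ maps $H$ onto $P$. The following two lemmas are proved in Appendices \ref{app:group} and \ref{app:lift}.

\begin{lemma}
\label{lem:group}
Suppose that classical protocols with sizes $(l_t)$ compute $\GIP$ for every $m$. Then there is a classical protocol with the same sizes in which player $t$ receives $h_t\in\calF$, with the promise $h\in H$, and Alice outputs $g(\phi(h))$.
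\end{lemma}

\begin{lemma}
\label{lem:lift}
There is a map $\sigma:R\to\calF$ such that $\phi\circ\sigma$ is the identity and $(\sigma(y_t))_t\in H$ for every $y\in P$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
One direction was noted in Section \ref{sec:problem}. For the other, player $t$ computes $\sigma(y_t)$ and runs the protocol of Lemma \ref{lem:group}.
\end{proof}

Padding with zeros shows that sizes which fail for one length $m$ fail for all greater lengths. Only finitely many size vectors are cheaper than an optimal protocol for $\SUM$. Therefore $C(n,m)$ equals the classical complexity of $\SUM$ for all sufficiently large $m$.

\subsection{Lower Bound for the Sum Problem}
\begin{theorem}
\label{thm:clb}
In every classical protocol for $\SUM$, all remote players have $l_t\ge n$. In addition, either at least $d$ of them have $l_t\ge2n$, or at least $d+1$ of them have $l_t\ge3n/2$.
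\end{theorem}

We use the following family of inputs; see Appendix \ref{app:inputs}.

\begin{lemma}
\label{lem:inputs}
Let $c(X)=\sum_{i=0}^dc_iX^i\in\bbF_n[X]$, and let $\eta_t\in\bbF_n$ be arbitrary. Then $y_t=d\,[c(t)^p]+n[\eta_t]$ defines an element of $P$, and
\[
g(y)=\sum_t\eta_t+d\,c_0^p-c_d^{p-1}c_{d-1}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:clb}]
Changing $\eta_t$ alone changes the answer and affects no other player's input. So for each fixed $c$, player $t\neq0$ gives distinct labels to the $n$ values of $\eta_t$. In particular, $l_t\ge n$.

Suppose that the second assertion fails. Let $T$ consist of $d-1$ remote players with the largest alphabets, and let $N=\bbF_n^*\setminus T$. Then $l_t<2n$ for all $t\in N$, and $l_t<3n/2$ for all but at most one $t\in N$.

Put $Z(X)=\prod_{t\in T}(X-t)$. Take $c(X)=Z(X)(a+bX)$ with $a,b\in\bbF_n$, and take $\eta_t=0$ for $t\notin N$. The players in $T$ have input zero, and Alice's input depends only on $a$. The input of $t\in N$ depends only on the pair $(a+tb,\eta_t)$. The answer is $\sum_t\eta_t+\Psi(a,b)$, where
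\[
\Psi(a,b)=d\,(Z(0)a)^p-ab^{p-1}-zb^p,\quad z=-\sum_{t\in T}t .
\]

For $t\in N$ and $u\in\bbF_n$, let $E_t(u)$ be the set of $n$ labels given to the pairs $(u,\eta)$. Since $l_t<2n$, any two sets $E_t(u)$ and $E_t(v)$ meet. Choose a common label, say that of $(u,\eta)$ and $(v,\eta')$, and put $\delta_t(u,v)=\eta-\eta'$. Alice cannot distinguish two instances with the same $a$ and the same labels. Hence
\begin{equation}
\label{eq:delta}
\sum_{t\in N}\delta_t(a+tb,a+tb')=\Psi(a,b')-\Psi(a,b)
\end{equation}
for all $a,b,b'$ and all choices of common labels. Every pair $(u,v)$ occurs as $(a+tb,a+tb')$. Varying the choice for one player in \eqref{eq:delta} thus shows that $\delta_t(u,v)$ does not depend on the choice.

If $l_t<3n/2$, any three of the sets $E_t(u)$ have a common label. Computing with that label gives
\begin{equation}
\label{eq:cocycle}
\delta_t(u,v)+\delta_t(v,w)=\delta_t(u,w)\quad\text{for all }u,v,w.
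\end{equation}
By \eqref{eq:delta}, the sum of \eqref{eq:cocycle} over $t\in N$ holds at $(u,v,w)=(tb,tb',tb'')$ for all $b,b',b''$. So \eqref{eq:cocycle} also holds for the possible exceptional player.

It follows that $\delta_t(u,v)=\psi_t(u)-\psi_t(v)$ for functions $\psi_t:\bbF_n\to\bbF_n$. Then \eqref{eq:delta} says that $\Psi(a,b)+\sum_{t\in N}\psi_t(a+tb)$ is a function $\psi_0(a)$ of $a$ alone. Represent these functions by their unique polynomials of degree less than $n$ in each variable. The coefficient of $ab^{p-1}$ in $\Psi$ is $-1$. In $\psi_t(a+tb)$ it is zero, because this monomial can arise only from $(a+tb)^p=a^p+t^pb^p$. It is also zero in $\psi_0(a)$, a contradiction.
\end{proof}

\subsection{Three Players}
For $n=3$ we can determine all feasible alphabet sizes. The result agrees with the computations in \cite{MR23}, where $(3,3)$ is infeasible and $(5,5)$ is feasible at $m=3$.

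\begin{theorem}
\label{thm:three}
Let $n=3$ and $l_1\le l_2$. Classical protocols with these sizes compute $\GIP$ for every $m$ if and only if either $l_1\ge5$, or $l_1\ge3$ and $l_2\ge9$.
\end{theorem}

\begin{proof}
By \eqref{eq:nR}, $P$ consists of all triples in $\bbZ_9^3$ whose sum is divisible by three. Alice must find that sum. With five labels each, the remote players send $\lfloor y_t/2\rfloor$, where $0\le y_t\le8$. Alice then knows the sum up to an error in $\{0,1,2\}$, and the promise determines it. With sizes $(3,9)$, one player sends $\lfloor y_1/3\rfloor$ and the other sends $y_2$. The error is again in $\{0,1,2\}$.

Conversely, consider a protocol for $\SUM$. Inputs with the same residue modulo three receive different labels, so $l_1\ge3$. If $l_1\le4$, some label of player 1 is used by three inputs $e_0,e_1,e_2$, where $e_u\equiv u\pmod3$. Suppose that player 2 gives $y$ and $y'$ the same label. For each input $a\in\{0,1,2\}$ of Alice, correctness requires
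\[
a+e_{-a-y}+y=a+e_{-a-y'}+y'\quad\text{in }\bbZ_9,
\]
with subscripts read modulo three. Summing over $a$ gives $3y=3y'$. Thus $y\equiv y'\pmod 3$, and so $y=y'$. Hence $l_2\ge9$. Theorem \ref{thm:equiv} completes the proof.
\end{proof}

The least feasible product $l_1l_2$ is therefore $25$.

\section{Quantum lower bound}
\label{sec:qlb}
\begin{theorem}
\label{thm:qlb}
For $m$ sufficiently large in terms of $n$, every quantum protocol of cost at most $(n-1)\log n$ has $l_t\ge n$ for all $t\ne0$.
\end{theorem}

The idea is that if one player is ignored, the others can hardly beat a random guess, even with entanglement.

\begin{definition}
A \emph{game} consists of a finite probability space $\Omega$ whose points all have positive probability, a target $\tau:\Omega\to\bbF_p$, and finitely many question maps $\ell_i$ on $\Omega$, one for each player. Its $m$-fold bias is
\[
B_m=\sup\Big\|\mathop{\bbE}_{\vec v\in\Omega^m}\omega^{\sum_r\tau(v_r)}\bigotimes_iW_i(\ell_i(\vec v))\Big\|,
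\]
where the supremum is over functions $W_i$ whose values are contractions on finite-dimensional spaces.

A word is \emph{null} if repeatedly deleting two equal adjacent letters erases it. A \emph{refutation} is a sequence $v_1,\dots,v_{2K}\in\Omega$ such that every word $\ell_i(v_1)\cdots\ell_i(v_{2K})$ is null and $\sum_j(-1)^{j-1}\tau(v_j)\ne0$.
\end{definition}

\begin{lemma}
\label{lem:glue}
If a game has a refutation, then $B_m\to0$.
\end{lemma}

The binary case is due to \cite[Sec.~3]{ZWH26}, building on \cite{BM26}. Appendix \ref{app:glue} carries out their method for $\bbF_p$-valued targets. What remains is to find a refutation for our problem.

\begin{proof}[Proof of Theorem \ref{thm:qlb}]
Fix $s\ne0$ and $\lambda\in\bbF_n^*$, and let $\Tr$ be the trace to $\bbF_p$. Consider the game with uniform $\Omega=\bbF_n^2$, target $\Tr(\lambda f(a,b))$, and questions $\ell_t(a,b)=a+tb$ for $t\ne s$.

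Choose $u$ with $\Tr(\lambda u)\ne0$. By \eqref{eq:nR}, the tuple $y$ with $y_s=n[u]$ and all other entries zero lies in $P$. By Lemma \ref{lem:lift}, $h=(\sigma(y_t)\sigma(0)^{-1})_t$ lies in $H$. It satisfies $h_t=1$ for $t\ne s$, and $g(\phi(h))=u$.

Write $h$ as a product of generators and their inverses. Replace each $h^{a,b}$ by the two points $(a,b),(0,0)$ of $\Omega$, and each inverse by $(0,0),(a,b)$. The alternating sum of $f$ along the resulting sequence is $u$. Now map $\calF$ to the free product of groups of order two, with generators $\xi_v$ for $v\in\bbF_n$, by $\langle v\rangle\mapsto\xi_v\xi_0$. The image of $h_t$ is the word of player $t$, which is therefore null for $t\ne s$. So the sequence is a refutation. By Lemma \ref{lem:glue}, the biases of these finitely many games are bounded by some $\epsilon_m\to0$ depending only on $n$.

Take a zero-error protocol with $\prod_tl_t\le n^{n-1}$, and run it on uniform $\vec a,\vec b$. Let Alice replace the label of player $s$ by a uniform guess. Her output $z$ is then correct with probability at least $1/l_s$. On the other hand,
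\[
\Pr[z=\GIP]=\frac1n\sum_{\lambda\in\bbF_n}\bbE\,\omega^{\Tr(\lambda(\GIP-z))}.
\]
For $\lambda\ne0$, expand the expectation over the labels of the remote players other than $s$. In each term, these players contribute one measurement effect each, and player $s$ contributes the identity. Alice contributes $\sum_z\omega^{-\Tr(\lambda z)}M_z$, averaged over her guess, where $\{M_z\}$ is her measurement. All these operators are contractions, so each term has modulus at most $\epsilon_m$. Hence
\[
1/l_s\le1/n+n^{n-1}\epsilon_m ,
\]
which forces $l_s\ge n$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part 1 follows from Theorems \ref{thm:qprot} and \ref{thm:qlb}. The upper bounds in parts 2 and 3 come from Theorem \ref{thm:cprot}, and the lower bounds from Theorems \ref{thm:equiv} and \ref{thm:clb}. For prime $n$ we have $d=1$ and $2\log(3/2)>1$. Part 4 follows from Theorem \ref{thm:three}.
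\end{proof}

\begin{thebibliography}{99}
\bibitem{MR23} R. Meng and A. Ramamoorthy, ``Communication complexity of entanglement assisted multi-party computation,'' arXiv:2305.04435, 2023. Journal version: \emph{Entropy}, vol.~26, no.~11, art.~896, 2024.
\bibitem{Yao79} A. C.-C. Yao, ``Some complexity questions related to distributive computing,'' in \emph{Proc. STOC}, 1979, pp.~209--213.
\bibitem{CB97} R. Cleve and H. Buhrman, ``Substituting quantum entanglement for communication,'' \emph{Phys. Rev. A}, vol.~56, pp.~1201--1204, 1997.
\bibitem{BCD01} H. Buhrman, R. Cleve, and W. van Dam, ``Quantum entanglement and communication complexity,'' arXiv:quant-ph/9705033, 1997.
\bibitem{BDHT99} H. Buhrman, W. van Dam, P. H\o yer, and A. Tapp, ``Multiparty quantum communication complexity,'' \emph{Phys. Rev. A}, vol.~60, pp.~2737--2741, 1999.
\bibitem{CBW26} A. Chakraborty, M. Banik, and R. de Wolf, ``Exponential advantage of multipartite entanglement over quantum communication with applications to bounded-storage cryptography,'' arXiv:2607.27957, 2026.
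\bibitem{BBBLL18} T. Bannink, J. Bri\"et, H. Buhrman, F. Labib, and T. Lee, ``Bounding quantum-classical separations for classes of nonlocal games,'' arXiv:1811.11068, 2018.
\bibitem{GW17} V. Guruswami and M. Wootters, ``Repairing Reed-Solomon codes,'' arXiv:1509.04764, 2015.
\bibitem{DM17} H. Dau and O. Milenkovic, ``Optimal repair schemes for some families of full-length Reed-Solomon codes,'' arXiv:1701.04120, 2017.
\bibitem{Beh46} F. A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~32, pp.~331--332, 1946.
\bibitem{Ran61} R. A. Rankin, ``Sets of integers containing not more than a given number of terms in arithmetical progression,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~65, pp.~332--344, 1961.
\bibitem{CFL83} A. K. Chandra, M. L. Furst, and R. J. Lipton, ``Multi-party protocols,'' in \emph{Proc. STOC}, 1983, pp.~94--99.
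\bibitem{BHKN18} A. Bene Watts, A. W. Harrow, G. Kanwar, and A. Natarajan, ``Algorithms, bounds, and strategies for entangled XOR games,'' arXiv:1801.00821, 2018.
\bibitem{BH20} A. Bene Watts and J. W. Helton, ``3XOR games with perfect commuting operator strategies have perfect tensor product strategies and are decidable in polynomial time,'' arXiv:2010.16290, 2020.
\bibitem{TZBWC26} Z. Tang, C. Zhu, G. Bai, X. Wang, and R. Chen, ``A sharp local-question threshold for GHZ-equatorial completeness in four-player XOR games,'' arXiv:2608.11139, 2026.
\bibitem{BM26} M. Braverman and D. Minzer, ``Parallel repetition for $k$-player XOR games,'' arXiv:2610.30455, 2026.
\bibitem{ZWH26} Y. Zhao, Y. Wang, and M. Huang, ``Exponential decay of the entangled bias of three-player XOR games,'' arXiv:2612.50019.
\bibitem{Serre} J.-P. Serre, \emph{Local Fields}. Springer, 1979.
\bibitem{HS} N. Hindman and D. Strauss, \emph{Algebra in the Stone--\v Cech Compactification}, 2nd ed. De Gruyter, 2012.
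\bibitem{MKS} W. Magnus, A. Karrass, and D. Solitar, \emph{Combinatorial Group Theory}, 2nd ed. Dover, 1976.
\bibitem{Reu} C. Reutenauer, \emph{Free Lie Algebras}. Oxford Univ. Press, 1993.
\bibitem{BHMS} M. R. Bridson, J. Howie, C. F. Miller III, and H. Short, ``Subgroups of direct products of limit groups,'' \emph{Ann. of Math.}, vol.~170, pp.~1447--1467, 2009.
\bibitem{Haa} U. Haagerup, ``Injectivity and decomposition of completely bounded maps,'' in \emph{Lecture Notes in Math.}, vol.~1132. Springer, 1985, pp.~170--222.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:repair}}
\label{app:repair}
We apply the subspace-polynomial scheme of \cite{GW17,DM17} at the point at infinity. Put $D=p^j$ and $G=G_j$. Let $W\subset\bbF_n$ be an $\bbF_p$-subspace of size $D$, and let $L(X)=\prod_{w\in W}(X-w)$. This polynomial is $\bbF_p$-linear, its image $E$ has dimension $k-j$, and its coefficient $\kappa$ of $X$ is nonzero. For $\lambda\in\bbF_n$, the polynomial $r_\lambda(X)=X^DL(\lambda/X)$ has degree at most $D-1$, and its coefficient of $X^{D-1}$ is $\kappa\lambda$.

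Choose $N\subseteq\bbF_n$ of size $2D\le n$ containing $0$, and put $v_t=\prod_{t'\in N\setminus\{t\}}(t-t')^{-1}$. Lagrange interpolation of the coefficient of $X^{2D-1}$ in $Gr_\lambda$ gives
\[
\kappa\lambda U_j=\sum_{t\in N}v_tG(t)r_\lambda(t).
\]
Alice knows the term $t=0$. For $t\ne0$ we have $r_\lambda(t)\in t^DE$. Each remote player in $N$ sends $\Tr(v_tt^De\,G(t))$ for $e$ in a basis of $E$. Alice obtains $\Tr(\kappa\lambda U_j)$ for every $\lambda$, and hence $U_j$.

To obtain $V_j$, apply the same scheme to $G-U_jX^D$, using a set of size $2D-1$ containing $0$ and the coefficient of $X^{2D-2}$. The players send the traces for $G$, and Alice subtracts the contribution of $U_jX^D$ herself. No interaction is needed. In total there are $4D-3$ transmissions, each of cost $(k-j)\log p$. \hfill$\square$

\section{Proof of Lemma \ref{lem:color}}
\label{app:color}
We use Rankin's iteration of Behrend's construction, with explicit parameters. Put $r=2^{J+1}$ and $N_0=n$, and represent a field element by $z_0\in\{0,\dots,n-1\}$. For $i=0,\dots,J-1$, write $z_i<N_i$ with $r$ digits $e_{i,s}$ in base $M_i=\lceil N_i^{1/r}\rceil$, and put
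\[
z_{i+1}=\sum_se_{i,s}^2<N_{i+1}:=rM_i^2 .
\]
With $D_i=2^i$, the color records $\lfloor2z_0/n\rfloor$, all the numbers $\lfloor2^{D_i}e_{i,s}/M_i\rfloor$, and $z_J$.

We have $\log N_{i+1}\le J+3+2^{-J}\log N_i$ and $2^{J^2}\ge\log n$. Hence $\log N_J\le2J+7$. The number of bits in a color is at most $1+r(2^J-1)+2J+7\le2^{2J+2}$.

Suppose that the color of $a+tb$ is constant for $t=0,\dots,2^J$. Regard $z_i$ and $e_{i,s}$ as integer sequences in $t$. Say that a sequence has degree at most $D$ if it agrees with a real polynomial of degree at most $D$. Equivalently, its differences of order $D+1$ vanish.

The second differences of $z_0$ are divisible by $n$. The first recorded bit makes them smaller than $n$ in absolute value, so $z_0$ has degree at most $D_0=1$.

Assume that $z_i$ has degree at most $D_i$, with $i<J$. Any two terms of the sequence $e_{i,s}$ differ by less than $M_i/2^{D_i}$. So its differences of order $D_i+1$ are less than $M_i$ in absolute value. Weighted by $M_i^s$, these differences sum to zero over $s$. They must all vanish, since otherwise the one with the lowest $s$ among the nonzero ones would be divisible by $M_i$. Thus every digit has degree at most $D_i$, and $z_{i+1}$ agrees with a sum of squares of polynomials, of degree at most $D_{i+1}\le2^J$.

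If $z_{i+1}$ is constant at the $2^J+1$ points, this sum of squares is a constant polynomial. Each digit polynomial is then bounded, hence constant, and so $z_i$ is constant. Starting from $z_J$, we conclude that $z_0$ is constant, i.e., $b=0$. \hfill$\square$

\section{Proof of Lemma \ref{lem:group}}
\label{app:group}
We use the following facts about the Stone--\v Cech compactification $\beta S$ of a discrete semigroup $S$ \cite[Chs.~1--4]{HS}.
\begin{itemize}
\item $\beta S$ is a semigroup containing $S$ as a dense subsemigroup. It has an idempotent $e$ such that $e(\beta S)e$ is a group.
\item Every map $S\to S'$ of discrete sets extends continuously to $\beta S\to\beta S'$, where $\beta S'=S'$ for finite $S'$. The extension of a homomorphism is a homomorphism.
\end{itemize}
Let $S$ and $S'$ be the semigroups of nonempty words over $\bbF_n^2$ and $\bbF_n$. The maps $\ell_t(a,b)=a+tb$ and $f$ extend to homomorphisms $\ell_t:S\to S'$ and $f:S\to(\bbF_n,+)$. Taken together, the protocols for all lengths give labelings $c_t$ of $S'$ and a decoder $D$. The decoder maps $S'$ to the finite set of functions from label tuples to $\bbF_n$. Correctness means that
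\begin{equation}
\label{eq:correct}
f(w)=D(\ell_0w)\big((c_t(\ell_tw))_{t\ne0}\big)
\end{equation}
for all $w\in S$. Extend all these maps. By continuity and density, \eqref{eq:correct} holds for all $w\in\beta S$.

Let $\Gamma=e(\beta S)e$ be a group as above. For $v\in\bbF_n^2$, put
\[
w_v=(eve)\big(e(0,0)e\big)^{-1}\in\Gamma .
\]
Then $f(w_v)=f(v)$. The element $\ell_t(w_v)$ of the group $\ell_t(\Gamma)$ depends only on $\ell_t(v)$, and it is the identity if $\ell_t(v)=0$. Since $\calF$ is free, there is a homomorphism $\rho_t:\calF\to\ell_t(\Gamma)$ with $\rho_t\langle\ell_t(v)\rangle=\ell_t(w_v)$.

Given $h\in H$, write it as a product of the $h^{a,b}$ and their inverses. Let $w\in\Gamma$ be the corresponding product of the $w_{(a,b)}$. Then $\ell_t(w)=\rho_t(h_t)$ for all $t$, and $f(w)=g(\phi(h))$ by \eqref{eq:teich}. By \eqref{eq:correct}, the labelings $c_t\circ\rho_t$ and the decoder $D\circ\rho_0$ form the required protocol. \hfill$\square$

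\section{Proof of Lemma \ref{lem:lift}}
\label{app:lift}
Let $A_r$ be the group of homogeneous degree-$r$ integer polynomials in noncommuting variables $X_u$, $u\in\bbF_n^*$. Thus $A_r=A_1^{\otimes r}$. Put $X_0=0$. The Magnus expansion is the homomorphism from $\calF$ to the invertible power series given by $\langle u\rangle\mapsto1+X_u$. Write $\mu_r(x)\in A_r$ for the degree-$r$ part of the image of $x$. Define the additive map $\theta:A_r\to A_r$ by
\[
\theta(X_{u_1}\cdots X_{u_r})=[\cdots[X_{u_1},X_{u_2}],\dots,X_{u_r}],
\]
and put $L_r=\theta(A_r)$. Let $\calF=\gamma_1\supseteq\gamma_2\supseteq\cdots$ be the lower central series. We use two classical facts \cite[Ch.~5]{MKS}, \cite{Reu}.
\begin{itemize}
\item The maps $\mu_1,\dots,\mu_{r-1}$ vanish on $\gamma_r$, and $\mu_r$ induces an isomorphism $\gamma_r/\gamma_{r+1}\to L_r$. It sends the left-normed commutator of $x_1,\dots,x_r$ to $\theta(\mu_1(x_1)\cdots\mu_1(x_r))$.
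\item $L_r$ is a direct summand of $A_r$. Hence some additive map $\kappa':A_r\to A_r$ satisfies $\theta\kappa'\theta=\theta$.
\end{itemize}
Below, maps and products act on $n$-tuples position by position.

\emph{Step 1: properties of $H$.} Put $P_1=\mu_1(H)$, the group generated by the tuples $(X_{a+tb})_t$. Let $P_r\subseteq A_r^n$ be generated by products of $r$ elements of $P_1$. Multiplying power series and taking commutators give, respectively,
\begin{equation}
\label{eq:PH}
\mu_r(H)\subseteq P_r,\qquad\theta(P_r)\subseteq\mu_r(H\cap\gamma_r^n).
\end{equation}
Add the generators of $P_1$ with $a+sb=u$ and subtract those with $a+sb=0$. The result is $nX_u$ in position $s$ and zero elsewhere. Therefore
\begin{equation}
\label{eq:nA}
n^rA_r^n\subseteq P_r\quad\text{for all }r\ge1.
\end{equation}

Also $\gamma_{n-1}^n\subseteq H$, by a standard argument for subdirect products (cf.\ \cite{BHMS}). Given $s\ne t$ and $x\in\calF$, some $h\in H$ has $h_s=x$ and $h_t=1$. Indeed, for $x=\langle u\rangle$ we can solve $a+sb=u$, $a+tb=0$. Take one such element for each $t\ne s$ and form their left-normed commutator. It is trivial outside position $s$, and in position $s$ such commutators generate $\gamma_{n-1}$.

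\emph{Step 2: a compatible projection.} Let $\calE$ be the ring of additive maps $\kappa:A_r\to A_r$ with $\kappa(P_r)\subseteq P_r$. We claim that $\theta\kappa\theta=\theta$ for some $\kappa\in\calE$. By \eqref{eq:nA}, $n^r\kappa'\in\calE$, so $n^r\theta\in\theta\calE\theta$. It suffices to show that $(n-1)^j\theta\in\theta\calE\theta$ for some $j$, since $\theta\calE\theta$ is an additive group and $n$ is coprime to $n-1$.

The ring $\calE$ contains all permutations of the tensor factors. For $\lambda\in\bbF_n^*$, it also contains the scaling $X_u\mapsto X_{\lambda u}$ of any single factor, because scaling preserves $P_1$. Extend scalars to $O=\bbZ[\zeta,1/(n-1)]$, where $\zeta\in\mathbb{C}$ is a primitive $(n-1)$-th root of unity. The elements $Y_\chi=\sum_u\chi(u)^{-1}X_u$, for characters $\chi$ of $\bbF_n^*$, form a basis of $A_1\otimes O$. The projection onto each $Y_\chi$ is an $O$-linear combination of scalings.

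Consequently, the $O$-span of $\calE$ contains the projection onto each word in the $Y_\chi$. Composing with permutations, it contains every matrix unit between two words that are rearrangements of each other. Let $E_\alpha$ project onto the span of one rearrangement class $\alpha$. Then $\kappa''=\sum_\alpha E_\alpha\kappa'E_\alpha$ lies in the $O$-span of $\calE$. The map $\theta$ is a signed sum of permutations of factors, so it commutes with each $E_\alpha$. Hence $\theta\kappa''\theta=\theta$.

Clear denominators in this identity, and compare coefficients of $1$ in the power basis of $\bbZ[\zeta]$. This gives $(n-1)^j\theta\in\theta\calE\theta$ and proves the claim. The map $\pi_r=\theta\kappa$ is thus a projection onto $L_r$, and
\begin{equation}
\label{eq:proj}
\pi_r(P_r)\subseteq\theta(P_r).
\end{equation}

\emph{Step 3: lifting from $A_1$ to $\calF$.} For $\nu\in A_1$, choose $s_1(\nu)\in\calF$ with $\mu_1(s_1(\nu))=\nu$. For $r\ge2$, choose $s_r(\nu)\in s_{r-1}(\nu)\gamma_r$ with
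\[
\pi_r\mu_r(s_r(\nu))=0 .
\]
This is possible because $\mu_r(xx')=\mu_r(x)+\mu_r(x')$ for $x'\in\gamma_r$, and $\mu_r(\gamma_r)=L_r$.

We show by induction that $s_r(\nu)\in H\gamma_{r+1}^n$ for every tuple $\nu\in P_1$. For $r=1$ this is the definition of $P_1$. For $r\ge2$, the induction hypothesis gives $s_r(\nu)=hx$ with $h\in H$ and $x\in\gamma_r^n$. Applying $\pi_r\mu_r$ and using \eqref{eq:PH} and \eqref{eq:proj}, we obtain
\[
\mu_r(x)=-\pi_r\mu_r(h)\in\theta(P_r)\subseteq\mu_r(H\cap\gamma_r^n).
\]
So $x\in H\gamma_{r+1}^n$, which completes the induction. Since $\gamma_{n-1}^n\subseteq H$, we conclude that $s_{n-2}(\nu)\in H$ for all $\nu\in P_1$.

\emph{Step 4: lifting from $R$ to $A_1$.} Identify $\Lambda=A_1/pnA_1$ with the group ring $\bbZ_{pn}[\bbF_n^*]$. The rule $X_u\mapsto[u]$ defines a surjective ring homomorphism $\bar\phi:\Lambda\to R$, and $\phi=\bar\phi\circ\mu_1$. Since $R$ is free over $\bbZ_{pn}$, the map $\bar\phi$ has an additive section. Averaging it over $\bbF_n^*$, whose order is invertible, gives a $\Lambda$-linear section $\iota$.

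The composite $\iota\bar\phi$ is $\Lambda$-linear, so it is multiplication by an element of $\Lambda$. It is therefore a combination of scalings, and it preserves the image of $P_1$ in $\Lambda^n$. As $P=\bar\phi(P_1)$, that image contains $\iota(P)$. For each $y\in R$, fix a representative $\tilde\iota(y)\in A_1$ of $\iota(y)$. By \eqref{eq:nA}, $\tilde\iota(P)\subseteq P_1$.

The map $\sigma=s_{n-2}\circ\tilde\iota$ now sends $P$ into $H$. It satisfies $\phi\circ\sigma=\bar\phi\circ\iota$, which is the identity. \hfill$\square$

\section{Proof of Lemma \ref{lem:inputs}}
\label{app:inputs}
Modulo $nR$, we have $d\,[c(t)^p]=\sum_i[c_i]^p\,d\,[t]^{pi}$. By \eqref{eq:nR}, it suffices to show that $(d\,[t]^{pi})_t\in P$ for $0\le i\le d$. For $i=0$ and $i=d$, these are multiples of the generators $([1])_t$ and $([t])_t$. Otherwise, $j=pi$ satisfies $2\le j\le n-2$. Using $[1+tb]=(1+[t][b])^n$ and \eqref{eq:orth},
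\[
\sum_{b\ne0}[b]^{-j}[1+tb]=(n-1)\binom nj[t]^j .
\]
The left side, as a tuple indexed by $t$, lies in $P$. The $p$-adic valuation of $\binom nj$ is $k-v_p(j)\le k-1$. Hence $d$ is a multiple of $(n-1)\binom nj$ in $R$, and $y\in P$.

Let $\tilde c(X)=\sum_i[c_i]X^i$. Since $[c(t)]\equiv\tilde c([t])\pmod p$, their $p$-th powers agree modulo $p^2$. Thus $d\,[c(t)^p]=d\,\tilde c([t])^p$ in $R$. The polynomial $\tilde c(X)^p$ has degree at most $n$, and its coefficient of $X^{n-1}$ is $p[c_d]^{p-1}[c_{d-1}]$. By \eqref{eq:orth}, only this term and the constant term survive summation over $t$. Therefore
\[
\sum_td\,[c(t)^p]=n\big(d[c_0]^p+(n-1)[c_d]^{p-1}[c_{d-1}]\big).
\]
Reducing the expression in parentheses modulo $p$ gives the formula for $g(y)$. \hfill$\square$

\section{Proof of Lemma \ref{lem:glue}}
\label{app:glue}
\emph{Gluing.} Let $I$ be a set of players. In the glued game, we draw $v,v'\in\Omega$ independently, conditional on one common draw of the questions of the players in $I$. The target is $\tau(v)-\tau(v')$. The players in $I$ are removed. Each other player $i$ is replaced by two players, who receive $\ell_i(v)$ and $\ell_i(v')$.

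The bias $B_m'$ of the glued game satisfies $B_m^2\le B_m'$. To see this, condition on the $m$-fold questions $u$ of the players in $I$. The operator defining $B_m$ becomes $\bbE_uW_u\otimes D_u$. Here $W_u$ is the contraction contributed by $I$, and $D_u$ is the conditional expectation of the phase times the remaining operators. Haagerup's inequality \cite[Lemma 2.4]{Haa} gives
\[
\|\bbE\,W_u\otimes D_u\|^2\le\|\bbE\,W_u\otimes\overline{W_u}\|\;\|\bbE\,D_u\otimes\overline{D_u}\| .
\]
The first factor is at most $1$, and the second is at most $B_m'$.

\emph{Removing all players.} Read a word from left to right with a stack. Pop if the current letter equals the top letter, and push it otherwise. A word is null exactly when the stack ends empty. In that case its \emph{pattern} of pushes and pops determines a noncrossing perfect matching of the positions. Matched positions carry equal letters and have opposite parity.

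Order patterns lexicographically, with push before pop. Given a refutation $(v_j)$, let $\Pi$ be the least pattern among the players' words. Let $I$ be the set of players with this pattern. Define $\pi(j)=j$ if $\Pi$ pushes at $j$, and let $\pi(j)$ be the position matched to $j$ otherwise. Glue over $I$, and put $v_j'=(v_j,v_{\pi(j)})$. These pairs have positive probability in the glued game.

The sequence $(v_j')$ is again a refutation. Its alternating sum is unchanged, because $\sum_j(-1)^{j-1}\tau(v_{\pi(j)})=0$. A surviving player with word $w$ is replaced by players with words $w$ and $w\circ\pi$. The latter is null, being constant on the pairs of a noncrossing perfect matching.

Both new words have patterns greater than $\Pi$. For $w$ this holds by the choice of $I$. Let $j$ be the first position where the pattern of $w$ differs from $\Pi$. There $\Pi$ pushes and $w$ pops. Since the two matchings agree before $j$ and $\pi(j)=j$, the words $w\circ\pi$ and $w$ agree in their first $j$ letters. Their patterns therefore agree through position $j$.

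The least pattern thus increases at each step, and there are finitely many patterns. After some number $T$ of gluings, independent of $m$, no players remain. The final target $\tau'$ has a nonzero alternating sum along a sequence of even length, so it is not constant. Hence $|\bbE\,\omega^{\tau'}|<1$, and
\[
B_m^{2^T}\le|\bbE\,\omega^{\tau'}|^m\longrightarrow0 . \tag*{$\square$}
\]

\end{document}
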